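# SPARSE PRINCIPAL COMPONENTS UNDER ARBITRARY WHITE NOISE: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a sparse factor model in which the noise is independent of the factors and has a known covariance $\sigma^2\mathbf I_d$, but is otherwise arbitrary. The factors are i.i.d., have moments of all orders, and their characteristic function has only simple real zeros, if any. Let $V$ be the infimum of the variances of all distributions whose characteristic function vanishes at these zeros. If a factor has strength $\lambda$ with $\lambda V<\sigma^2$, we show that no estimator of its loading vector is uniformly consistent, even with only two nonzero loadings. If $\lambda V>\sigma^2$ and the strengths are bounded, a $q$-sparse loading vector can be estimated, up to sign and label, at the Gaussian rate $\{q\log(ed/q)/n\}^{1/2}$. This requires no higher noise moments, no eigenvalue gap and no bound on the number of factors. For a single factor below the threshold, we also determine the minimax rate, up to a logarithmic factor, when the noise coordinates obey a sufficiently large bound on a moment of order $m>2$.

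*Key words and phrases:* Characteristic function, factor model, heavy tails, high-dimensional data, minimax lower bound, principal component analysis, sparsity.

## 1. Introduction

Suppose that $\mathbf X^1,\ldots,\mathbf X^n$ are independent copies of a $d$-dimensional vector $\mathbf X$ made up of $M$ factors and white noise. The loading vectors of the factors are the leading eigenvectors of $\operatorname{var}(\mathbf X)$, and each has at most $q$ nonzero entries. Lee, Lee and Park (2012) analyzed principal component analysis (PCA) in this model, allowing any dependence among the uncorrelated noise coordinates. They proved support recovery and an oracle property for variance screening followed by penalized PCA. Their conditions include that $q$ is bounded, $d=O(n^c)$, every coordinate has more than $4(c+1)$ moments, and the number of active variables is of order $n^{C'}$ with $C'<1/4$.

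We ask how far any method can relax these conditions. The answer involves a part of their model that their covariance-based theory leaves unused, the independence of the factors from the noise. Independence makes the characteristic function of $\mathbf X$ vanish on hyperplanes perpendicular to the loading vectors, provided that of the factors has a real zero. The noise can create false hyperplanes, but it needs a definite amount of variance to do so. For a factor of strength $\lambda$ this amount is $\lambda V$, with $V$ defined at (2.3).

For factor distributions with all moments and only simple zeros, we prove that $\lambda V=\sigma^2$ is a sharp threshold. Below it, two moments do not permit uniformly consistent estimation or support recovery. With $m>2$ bounded coordinate moments, uniform consistency requires $q=o(n^{1-2/m})$. Above the threshold, for bounded strengths and known $\sigma$, two moments give the Gaussian rate up to relabeling, whatever $M$ and the eigenvalue spacings are. Uniformity is the relevant requirement here, since the distribution of $\mathbf X$ changes with $n$.

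The minimax rate for Gaussian data is due to Vu and Lei (2012), Birnbaum et al. (2013), and Cai, Ma and Wu (2013). Extensions to heavy tails usually restrict the joint distribution, through elliptical symmetry (Han and Liu (2018)) or fourth moments of all linear combinations (Mendelson and Zhivotovskiy (2020)). Avella-Medina et al. (2018) gave entrywise covariance bounds under coordinatewise moments. Yang, Balasubramanian and Liu (2017) obtained the rate $q(\log d/n)^{1/2}$ for sparse PCA with four moments, and asked whether the Gaussian rate is attainable. For coordinatewise moments, Theorem 1 shows that their rate cannot be improved in general. Existing work on unknown independent noise, such as Bonhomme and Robin (2009) and Gassiat, Le Corff and Lehéricy (2022), assumes some independence within the noise vector. We know of no earlier result that attains the Gaussian rate under a noise covariance bound alone, or locates the strength at which this becomes possible.

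Several of our tools are borrowed. Reading the direction of a blur from the zeros of a Fourier transform is an old idea in image restoration (Cannon (1976)). Empirical characteristic functions are used in independent component analysis (Chen and Bickel (2005)). Our lower bound combines the division argument behind Wiener's (1932) Tauberian theorem with the rare-event device of Bahadur and Savage (1956) and Devroye et al. (2016). The proof of Theorem 3 uses Maurey's approximation, as do Rudelson and Vershynin (2008).

Section 2 gives the model, the threshold and two estimators. Section 3 states the results, and Section 4 computes the threshold in examples. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Underlying sparse models

We take the noise level to be known and rescale so that $\sigma=1$. The model is
$$\mathbf X=\sum_{j=1}^M\lambda_j^{1/2}Z_j\boldsymbol\beta_j+\boldsymbol\varepsilon,\qquad \lambda_1\ge\cdots\ge\lambda_M>0.\tag{2.1}$$
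The $Z_j$ are i.i.d. with distribution $F$, mean 0 and variance 1. The noise $\boldsymbol\varepsilon$ is independent of them, with mean 0 and covariance $\mathbf I_d$. The $\boldsymbol\beta_j$ are orthonormal and $q$-sparse, meaning that each has at most $q\le d$ nonzero entries. Let $\mathcal I$ be the union of their supports.

For given $F$ and strengths, let $\mathcal P_m$, $m\ge2$, consist of all models (2.1) with
$$\max_{\ell\le d}E|\varepsilon_\ell|^m\le L^m.\tag{2.2}$$
We take $L\ge1$, so (2.2) is no restriction when $m=2$. Write $\angle(\mathbf a,\mathbf b)\in[0,\pi/2]$ for the angle between the lines spanned by two vectors. The minimax risk for the $j$th factor is
$$R_j(n,m)=\inf\ \sup_{\mathcal P_m}E\min_{i\le M}\sin\angle(\hat{\boldsymbol\beta}_i,\boldsymbol\beta_j),$$
where the infimum is over orthonormal estimators $\hat{\boldsymbol\beta}_1,\ldots,\hat{\boldsymbol\beta}_M$. Labels are ignored because we allow ties among the $\lambda_j$. For $M=1$ this is the usual risk.

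### 2.2. The threshold

Let $\varphi$ be the characteristic function of $F$, and let $\mathcal Z=\{z\in\mathbb R:\varphi(z)=0\}$. We use two conditions.

**(C1)** $\varphi'(z)\ne0$ for every $z\in\mathcal Z$.

**(C2)** $F$ has finite moments of all orders.

Under (C1), the set $\mathcal Z$, which may be empty, has finitely many points in each bounded interval. Define
$$V=\inf\{\operatorname{var}(W):Ee^{\mathrm izW}=0\text{ for all }z\in\mathcal Z\}.\tag{2.3}$$
Centering $W$ preserves the constraint. Taking $W=Z_1$ gives $V\le1$, and $V=0$ if $\mathcal Z$ is empty. Otherwise, let $z_1$ be the smallest positive zero. The even function $\cos x+x^2/\pi$ is minimized at $\pi/2$, so
$$E\cos(z_1W)\ge\pi/4-z_1^2EW^2/\pi.\tag{2.4}$$
This gives $V\ge\{\pi/(2z_1)\}^2$, a form of the classical bound on the first zero of a characteristic function (see Ushakov (1999)). Thus $V>0$ if and only if $\varphi$ has a real zero.

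### 2.3. Two estimators

*Minimum Distance Fit.* Fix $\Lambda<\infty$ and a positive continuous function $g$. Let $\Theta$ consist of all $M$-factor models of the form (2.1) with orthonormal $q$-sparse loading vectors such that

- the strengths are at most $\Lambda$;
- the noise has mean 0 and covariance at most $\mathbf I_d$;
- the factors have mean 0, variance 1 and a characteristic function $\tilde\varphi$ with $|\tilde\varphi|+|\tilde\varphi'|\ge g$.

Condition (C1) says exactly that $F$ is admissible for some $g$. Put
$$\mathcal T_k=\{\mathbf t:\|\mathbf t\|\le k,\ \mathbf t\text{ is }kq\text{-sparse}\},\qquad \|\Psi\|_*=\sum_{k\ge1}k^{-3}\sup_{\mathbf t\in\mathcal T_k}|\Psi(\mathbf t)|.$$
Let $\Phi_n$ be the empirical characteristic function. Choose a model in $\Theta$ whose characteristic function $\hat\Phi$ minimizes $\|\hat\Phi-\Phi_n\|_*$ to within $1/n$. Searching a countable dense subset makes the choice measurable. Denote its loading vectors and strengths by $\hat{\boldsymbol\beta}_i$ and $\hat\lambda_i$. The fit uses $M,q,\Lambda$ and $g$, but not $F$, $V$ or the true strengths.

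*Truncated Sparse PCA.* Let $Y_\ell=X_\ell I\{|X_\ell|\le(n/\log d)^{1/m}\}$ and $\tilde{\boldsymbol\Sigma}=n^{-1}\sum_i\mathbf Y^i\mathbf Y^{i\top}$. Let $\tilde{\boldsymbol\beta}$ maximize $\mathbf v^\top\tilde{\boldsymbol\Sigma}\mathbf v$ over $q$-sparse unit vectors.

We make no claim that either estimator can be computed efficiently.

## 3. Theoretical Properties

### 3.1. Lower bounds

Define
$$\rho_m(N)=\begin{cases}q\,N^{-(1-2/m)},&2\le m\le4,\\ q^{m/(2m-4)}N^{-1/2},&m\ge4.\end{cases}$$

**Theorem 1.** *Assume (C1) and (C2). Let $m\ge2$, $q\ge2$, $d\ge q+M-1$ and $\lambda_jV<1$. There are $c>0$ and $L_0$, depending only on $F$, $\lambda_j$ and $m$, with $L_0=1$ when $m=2$, such that the following hold for all $L\ge L_0$ and all $n$.*

*(i) $R_j(n,m)\ge c\min\{1,\rho_m(n)\}$. In particular, $R_j(n,2)\ge c$.*

*(ii) If $F$ is normal, $M=1$ and $q\le d^{1/2}$, then $R_1(n,m)\ge c\min\{1,\rho_m(n/\log d)\}$.*

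*(iii) If $m=2$, every estimator $\hat{\mathcal I}$ has $\sup P(\hat{\mathcal I}\ne\mathcal I)\ge1/2$, where the supremum is over the models in $\mathcal P_2$ whose nonzero loadings are all at least $c$ in absolute value.*

In (iii), the variances of the active variables exceed those of the others by a fixed amount when the strengths are fixed. Hence, below the threshold, no procedure can extend the screening theorem of Lee, Lee and Park (2012) to two moments. Part (i) shows that their bounded $q$ cannot be relaxed beyond $q=o(n^{1-2/m})$. Its proof confines $\boldsymbol\beta_j$ to $q$ known coordinates, so this limit is not caused by variable selection.

### 3.2. Upper bounds

#### 3.2.1. The case $\lambda_jV>1$

Let $r_n=\{q\log(ed/q)/n\}^{1/2}$. A maximum over an empty set is taken to be zero.

**Theorem 2.** *Suppose that the true model belongs to $\Theta$, and let $\eta>0$. There is a constant $C$, depending only on $F,g,\Lambda$ and $\eta$, such that the following hold for all $n,d,q$ and $M$.*

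*(i) The minimum distance fit satisfies*
$$E\max_{j:\,\lambda_jV\ge1+\eta}\ \min_{i\le M}\ \sin\angle(\hat{\boldsymbol\beta}_i,\boldsymbol\beta_j)\le Cr_n.$$

*(ii) If $\mathcal Z\neq\emptyset$ and the fit is restricted to models with the true factor distribution $F$, then also*
$$E\max_{j:\,\lambda_j\ge(1+\eta)(2z_1/\pi)^2}\ \min_{i\le M}\big\{\sin\angle(\hat{\boldsymbol\beta}_i,\boldsymbol\beta_j)+|\hat\lambda_i-\lambda_j|\big\}\le Cr_n.$$

The theorem does not need (C2), and it allows correlated noise with covariance at most $\mathbf I_d$. The rate $r_n$ is the minimax rate for one normal factor of fixed strength in normal noise.

Suppose all factors satisfy $\lambda_jV\ge1+\eta$, all nonzero loadings exceed a fixed $\delta$ in absolute value, and $r_n\to0$. Thresholding the fit at $\delta/2$ then recovers all $M$ supports, up to a permutation, with probability tending to one. There is no condition on the number of active variables or on the eigenvalue spacings.

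PCA cannot match Theorem 2, even if it is told the support. Take $M=1$, $d=2$, $\boldsymbol\beta_1=2^{-1/2}(1,1)^\top$ and $\boldsymbol\varepsilon=(G_1,p^{-1/2}BG_2)^\top$. Here $G_1,G_2$ are standard normal, $B$ is Bernoulli$(p)$, all are independent, and $np\to0$. The sample covariance matrix converges in probability to $\lambda_1\boldsymbol\beta_1\boldsymbol\beta_1^\top+\operatorname{diag}(1,0)$, which does not have $\boldsymbol\beta_1$ as an eigenvector.

#### 3.2.2. The case $\lambda_jV<1$

The next bound holds on both sides of the threshold. We use it to show that Theorem 1 is nearly exact.

**Theorem 3.** *Let $m>2$, $d\ge2$, $E|Z_1|^m<\infty$ and $\lambda_2<\lambda_1\le\Lambda$, where $\lambda_2=0$ if $M=1$. Then*
$$\sup_{\mathcal P_m}E\sin\angle(\tilde{\boldsymbol\beta},\boldsymbol\beta_1)\le\frac{C\rho_m(n/\log d)}{\lambda_1-\lambda_2},$$
*where $C$ depends only on $m,L,\Lambda$ and $E|Z_1|^m$.*

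Consider one factor of fixed strength under the conditions of Theorem 1, with $m>2$. Its minimax risk lies between constant multiples of $\min\{1,\rho_m(n)\}$ and $\min\{1,\rho_m(n/\log d)\}$. For a normal factor and $q\le d^{1/2}$, the second is the exact order. With $m=4$, for instance, the sample size needed for a small fixed error is at least of order $q^2$ below the threshold, while order $q\log(ed/q)$ suffices above it.

We do not settle the critical case $\lambda_jV=1$, the threshold when $\varphi$ has multiple zeros, or the logarithmic factor for non-normal $F$.

## 4. Examples

*No real zero.* We have $V=0$ for every infinitely divisible $F$, including the normal, Laplace and standardized gamma distributions. The same holds if $F$ has an atom of mass greater than $1/2$. Under (C2), Theorem 1 then applies at every fixed strength, however large.

*Symmetric normal mixtures.* Let $Z_1=aS+(1-a^2)^{1/2}G$, where $0<a\le1$, $S$ is a random sign and $G$ is an independent standard normal variable. The zeros are the odd multiples of $\pi/(2a)$, and they are simple. The choice $W=aS$ and (2.4) give $V=a^2$. On the original scale the threshold is $\lambda=\sigma^2/a^2$, and both parts of Theorem 2 apply everywhere above it.

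*Uniform factors.* Here $\mathcal Z=\{k\pi/\sqrt3:k\in\mathbb Z,\ k\ne0\}$. Any $W$ admissible in (2.3) is uniform modulo $2\sqrt3$, so $EW^2\ge1$. Thus $V=1$ and the threshold is $\lambda=\sigma^2$.

*Two classes.* Two populations that differ by a sparse shift, each with covariance $\sigma^2\mathbf I_d$, give (2.1) after centering, with a two-point factor. If the classes are equally likely and the shift is longer than $2\sigma$, its direction is estimable at rate $r_n$. If the class probabilities are fixed and unequal, then $V=0$, and no fixed length of the shift permits uniform consistency over $\mathcal P_2$. The constant in this lower bound depends on the class probabilities.

## Appendix

Below, $c$ and $C$ are positive constants with the dependence stated in the theorem being proved. For the standard symmetrization, contraction, concentration and information inequalities, see Boucheron, Lugosi and Massart (2013).

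### A.1. Proof of Theorem 1

Write $\lambda=\lambda_j$, and let $\mu$ be the distribution of $S=\lambda^{1/2}Z_j$. In this subsection a hat on a measure or density denotes its Fourier transform.

Let $f$ be the density proportional to $1/w$, where $w(x)=(1+x^2)^{(m+3)/2}$. It has variance $1/m$ and a finite $m$th moment, and $|f'|\le Cf$. Since $1+(x+y)^2\le2(1+x^2)(1+y^2)$,
$$c\,f(x)/w(y)\le f(x-y)\le C\,w(y)f(x).\tag{A.1}$$
With (C2), this gives $cf\le\mu*f\le Cf$.

We first find a signed kernel that turns $\mu$ into a probability density of variance below one.

**Lemma 1.** *There is a smooth real function $\kappa$, with $|\kappa|+|\kappa'|\le Cf$, such that $h=\mu*\kappa$ is a probability density with mean 0, variance less than 1, and $cf\le h\le Cf$.*

*Proof.* As $\lambda V<1$, there is a variable $W$ with $EW^2<1$ whose characteristic function vanishes at all zeros of $\hat\mu$. Choose an even Schwartz probability density $\chi$ with $\hat\chi$ supported in some $[-T,T]$ and
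$$v:=EW^2+\int x^2\chi(x)\,dx<1.$$
Such a $\chi$ is obtained by squaring the transform of an even smooth bump, normalizing and rescaling.

Let $\mathcal Z_T$ be the finite symmetric set of zeros of $\hat\mu$ in $[-T,T]$. Take a real, even, smooth function $b$ with $b(0)=1$. Choose its support so small that, for each $z\in\mathcal Z_T$, the function $b(\cdot-z)$ vanishes at 0 and at every other zero of $\hat\mu$. Let $\omega_R$ be the distribution of $WI(|W|\le R)$, and define $h_R$ by
$$\hat h_R(t)=\hat\chi(t)\hat\omega_R(t)-\sum_{z\in\mathcal Z_T}\hat\chi(z)\hat\omega_R(z)\,b(t-z).$$
This function is smooth and compactly supported, equals 1 at the origin, and satisfies $\hat h_R(-t)=\overline{\hat h_R(t)}$. It vanishes at every zero of $\hat\mu$.

By (C1) and (C2), $\hat\mu$ is smooth with simple zeros. Hence $\hat h_R/\hat\mu$ extends to a smooth compactly supported function. Its inverse transform $\kappa_R$ is a real Schwartz function, and $\mu*\kappa_R=h_R$.

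As $R\to\infty$, $\hat\omega_R(z)\to0$ for $z\in\mathcal Z_T$. The inverse transform of $b$ is a Schwartz function, so $|h_R-\chi*\omega_R|\le\epsilon_Rf$ with $\epsilon_R\to0$. Fix $\gamma\in(0,1)$ with $v+\gamma(\lambda+1)<1$, and put $\kappa=(1-\gamma)\kappa_R+\gamma f$. Then $h=\mu*\kappa$ has integral 1, and
$$h\ge(c\gamma-\epsilon_R)f,\qquad \int x^2h(x)\,dx\le v+\gamma(\lambda+1)+\epsilon_R.$$
Fix $R$ large. The upper bounds on $\kappa,\kappa'$ and $h$ hold because $\kappa_R$ is a Schwartz function. Finally, translate $\kappa$ so that $h$ has mean 0. By (A.1), this preserves the bounds. ∎

Let $\mu_\theta$ be the distribution of $S(\cos\theta,\sin\theta)^\top$.

**Lemma 2.** *There are $\theta_0\in(0,\pi/4]$, $c_0\in(0,1)$ and probability distributions $\nu_\theta$ on $\mathbb R^2$, $0\le\theta\le\theta_0$, with mean 0, covariance at most $(1-c_0)\mathbf I_2$ and uniformly bounded $m$th moments, such that*
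$$\mu_0*\nu_\theta=\mu_\theta*\nu_0.\tag{A.2}$$

*Proof.* Put $\nu_\theta=\mu_\theta*(\kappa\otimes f)$, a signed measure with density
$$\nu_\theta(x_1,x_2)=E\,\kappa(x_1-S\cos\theta)f(x_2-S\sin\theta).$$
It has total mass 1 and mean 0, and (A.2) holds because convolution is commutative. By Lemma 1, (A.1) and (C2),
$$|\partial_\theta\nu_\theta(x_1,x_2)|\le C\,E\{|S|w(S)^2\}f(x_1)f(x_2)\le Cf(x_1)f(x_2).$$
Since $\nu_0=h\otimes f$ and $h\ge cf$, we get $|\nu_\theta-\nu_0|\le C\theta\nu_0$. The covariance of $\nu_0$ is diagonal with entries less than 1. All claims follow for small $\theta_0$. ∎

*Construction of the hypotheses.* Let $s=\lfloor q/2\rfloor\ge q/3$. Take $D=2$ for (i), and $D=\lfloor d/s\rfloor$ for (ii). In $\mathbb R^D$, set
$$\mathbf u_0=\mathbf e_1,\qquad \mathbf u_i=\mathbf e_1\cos\theta+\mathbf e_{i+1}\sin\theta\quad(1\le i<D),$$
and $\mathbf A_i=\lambda(\mathbf u_i\mathbf u_i^\top-\mathbf u_0\mathbf u_0^\top)$. For $i\ge1$, the nonzero eigenvalues of $\mathbf A_i$ are $\pm\lambda\sin\theta$.

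We choose centered vectors $\boldsymbol\xi_i$, independent of $S$, so that the distribution of $S\mathbf u_i+\boldsymbol\xi_i$ does not depend on $i$. For (i), take $\boldsymbol\xi_0\sim\nu_\theta$ and $\boldsymbol\xi_1\sim\nu_0$. For (ii), take $\boldsymbol\xi_i\sim N(0,\mathbf I_D/2-\mathbf A_i)$, with $\lambda\theta\le1/4$ and $c_0=1/4$. In both cases $\boldsymbol\Gamma=\operatorname{var}(\boldsymbol\xi_0)\le(1-c_0)\mathbf I_D$ and $\operatorname{var}(\boldsymbol\xi_i)=\boldsymbol\Gamma-\mathbf A_i$. The coordinates of $\boldsymbol\xi_i$ have bounded $m$th moments.

Next we make the noise white. For $2\lambda\theta\le a\le c_0$ and $0<p\le1$, let
$$\boldsymbol\zeta_i=\boldsymbol\xi_i+\mathbf G+p^{-1/2}B\,\mathbf G_i.$$
Here $\mathbf G\sim N(0,(1-a)\mathbf I_D-\boldsymbol\Gamma)$, $\mathbf G_i\sim N(0,a\mathbf I_D+\mathbf A_i)$ and $B\sim\text{Bernoulli}(p)$ are independent of each other and of all else. Then $\operatorname{var}(\boldsymbol\zeta_i)=\mathbf I_D$.

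Let the columns of the $d\times D$ matrix $\mathbf U$ be the normalized indicators of disjoint sets of $s$ coordinates. Under hypothesis $i$, put
$$\boldsymbol\beta_j=\mathbf U\mathbf u_i,\qquad \boldsymbol\varepsilon=\mathbf U\boldsymbol\zeta_i+(\mathbf I_d-\mathbf U\mathbf U^\top)\mathbf G',$$
where $\mathbf G'$ is an independent standard normal vector. The other $M-1$ loading vectors are fixed coordinate vectors outside these sets. This is a model of the form (2.1), and
$$E|\varepsilon_\ell|^m\le C+Cp^{1-m/2}(a/s)^{m/2}.\tag{A.3}$$

Let $P_i$ be the distribution of $\mathbf X$ under hypothesis $i$. Apart from an independent summand whose distribution is free of $i$, $\mathbf X$ is a function of $(B,B\mathbf G_i)$. The Kullback–Leibler divergence therefore satisfies
$$K(P_i,P_0)\le-\frac p2\log\Big(1-\frac{\lambda^2\sin^2\theta}{a^2}\Big)\le\frac{p\lambda^2\theta^2}{a^2}.\tag{A.4}$$

*Choice of constants.* Let $N=n$ for (i), and $N=n/\log d$ for (ii). Put $\theta=c_1\min\{1,\rho_m(N)\}$.

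- If $m\ge4$, take $a=c_0$ and $p=(a/s)^{m/(m-2)}$. Then (A.4) is at most $Cc_1^2/N$.
- If $2<m<4$, take $a=2\lambda\theta$ and $p=(a/s)^{m/(m-2)}$. Then (A.4) is at most $Cc_1^{m/(m-2)}/N$.
- If $m=2$, take $a=c_0$ and $p$ as small as we please.

For $m>2$, (A.3) is bounded by a constant $L_0^m$. For $m=2$, (2.2) is automatic. A small $c_1$ thus gives models in $\mathcal P_m$ with $K(P_i,P_0)\le1/(8N)$.

*Reduction to testing.* Let $E_i$ be the event that some estimated vector makes an angle less than $\theta/2$ with $\mathbf U\mathbf u_i$. These events are disjoint. One vector cannot serve two hypotheses, because the $\mathbf u_i$ are at least $\theta$ apart. In (i), two different vectors serving the two hypotheses would make an angle less than $2\theta\le\pi/2$, contrary to orthogonality. In (ii) there is only one vector.

In (i), Pinsker's inequality bounds the total variation distance between $P_0^n$ and $P_1^n$ by $1/4$. In (ii), $D\ge\max(4,d^{1/2})$, so $nK(P_i,P_0)+\log2\le(3/4)\log D$ and Fano's inequality applies. In both cases $P_i^n(E_i^c)\ge1/4$ for some $i$. The risk is at least $\sin(\theta/2)/4$, which proves (i) and (ii).

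For (iii), use the construction for (i) with $s=1$ and $m=2$. The two hypotheses have different sets $\mathcal I$, and all nonzero loadings are at least $\sin c_1$. The total variation distance between $P_0^n$ and $P_1^n$ tends to zero with $p$. ∎

### A.2. Proof of Theorem 2

Let $\Phi$ be the true characteristic function, and put $\Delta=\|\hat\Phi-\Phi\|_*$. We show that $E\Delta\le Cr_n$, and then that each error in the theorem is at most $C\Delta$.

*Step 1: the stochastic bound.* Fix $k$ and a set $J$ of $s=\min(kq,d)$ coordinates. Let $Q_J$ be the supremum of $|\Phi_n(\mathbf t)-\Phi(\mathbf t)|$ over $\mathbf t$ supported in $J$ with $\|\mathbf t\|\le k$. Apply symmetrization and contraction to $\sin x$ and $\cos x-1$. With independent random signs $\epsilon_i$,
$$EQ_J\le Ck\,E\Big\|n^{-1}\sum_i\epsilon_i\mathbf X^i_J\Big\|\le Ck\{(1+\Lambda)s/n\}^{1/2}.$$
Changing one observation changes $Q_J$ by at most $2/n$. Hence $Q_J-EQ_J$ is sub-Gaussian with variance factor $1/n$. There are at most $(ed/q)^{kq}$ sets $J$, so $E\max_JQ_J\le Ck^{3/2}r_n$.

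Summing over $k$ gives $E\|\Phi_n-\Phi\|_*\le Cr_n$. As the true model lies in $\Theta$, we have $\Delta\le2\|\Phi_n-\Phi\|_*+1/n$. Thus $E\Delta\le Cr_n$.

*Step 2: the fitted noise misses a zero.* We may assume $V>0$. There are $T\geq1$ and $c_1\in(0,1]$ such that
$$EW^2\le V/(1+\eta)\quad\Longrightarrow\quad |Ee^{\mathrm izW}|\ge c_1\ \text{ for some }z\in\mathcal Z\cap[-T,T].\tag{A.5}$$
Otherwise there would be variables $W_k$ obeying this moment bound whose characteristic functions are smaller than $1/k$ in modulus on $\mathcal Z\cap[-k,k]$. They are tight. A subsequential limit has variance at most $V/(1+\eta)$ and a characteristic function vanishing on $\mathcal Z$, contrary to (2.3).

Write
$$\hat\Phi(\mathbf t)=\psi(\mathbf t)\prod_{i=1}^M\tilde\varphi(\mathbf a_i^\top\mathbf t),\qquad \mathbf a_i=\hat\lambda_i^{1/2}\hat{\boldsymbol\beta}_i,$$
where $\psi$ is the characteristic function of the fitted noise $\tilde{\boldsymbol\varepsilon}$. The functions $\psi$, $\tilde\varphi$ and $\tilde\varphi'$ are Lipschitz with constant 1.

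Fix $j$ with $\lambda_jV\ge1+\eta$, so that $\lambda_j\ge1$. Apply (A.5) to $W=\lambda_j^{-1/2}\boldsymbol\beta_j^\top\tilde{\boldsymbol\varepsilon}$, and put $\mathbf t_0=z\lambda_j^{-1/2}\boldsymbol\beta_j$. Then $\|\mathbf t_0\|\le T$ and $|\psi(\mathbf t_0)|\ge c_1$. Define
$$g_0=\min\Big\{1,\min_{|x|\le\Lambda^{1/2}T}g(x)\Big\},\qquad r=\min\Big\{\frac{c_1}2,\frac{g_0}{4\Lambda^{1/2}}\Big\}.$$
For $\mathbf u\perp\boldsymbol\beta_j$ with $\|\mathbf u\|\le r$, the $j$th factor of $\Phi(\mathbf t_0+\mathbf u)$ is $\varphi(z)$. Hence
$$\Phi(\mathbf t_0+\mathbf u)=0,\qquad|\psi(\mathbf t_0+\mathbf u)|\ge c_1/2.\tag{A.6}$$

*Step 3: only boundedly many fitted factors matter.* Put $x_i=\mathbf a_i^\top\mathbf t_0$ and $A=\{i:|x_i|>1/2\}$. Orthogonality gives $\sum_i(\mathbf a_i^\top\mathbf t)^2\le\Lambda\|\mathbf t\|^2$ for all $\mathbf t$, so $\operatorname{card}(A)\le R:=4\Lambda T^2$. For $|x|\le1$ we have $|\tilde\varphi(x)|\ge1-x^2/2\ge e^{-x^2}$. Therefore, for $\|\mathbf u\|\le r$,
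$$\prod_{i\notin A}|\tilde\varphi(x_i+\mathbf a_i^\top\mathbf u)|\ge e^{-\Lambda(T+1)^2}.\tag{A.7}$$

Let $\mathbf p_i$ be the projection of $\mathbf a_i$ on $\boldsymbol\beta_j^\perp$. Let $\mathcal B$ be the ball of radius $r$ in the span of $\{\mathbf p_i:i\in A\}$. For $\mathbf u\in\mathcal B$, the vector $\mathbf t_0+\mathbf u$ lies in $\mathcal T_k$ with $k=\lceil R+T+1\rceil$. By (A.6) and (A.7),
$$\prod_{i\in A}|\tilde\varphi(x_i+\mathbf p_i^\top\mathbf u)|\le C\Delta\qquad\text{for all }\mathbf u\in\mathcal B.\tag{A.8}$$

*Step 4: one fitted vector is close to $\boldsymbol\beta_j$.* For $0<\epsilon\le1$, consider the set
$$\{y:|y|\le g_0/4,\ |\tilde\varphi(x_i+y)|<\epsilon g_0/4\}.$$
If $|\tilde\varphi(x_i)|\ge g_0/2$, it is empty. Otherwise $|\tilde\varphi'(x_i)|\ge g_0/2$, and then
$$|\tilde\varphi(x_i+y)-\tilde\varphi(x_i+y')|\ge(g_0/4)|y-y'|\qquad\text{for }|y|,|y'|\le g_0/4.$$
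In either case the set lies in an interval of length $2\epsilon$.

Draw $\mathbf u$ uniformly from $\mathcal B$, which has dimension at most $R$. For $i\in A$ with $\mathbf p_i\ne0$, the variable $\mathbf p_i^\top\mathbf u$ lies in $[-g_0/4,g_0/4]$ and has density at most $C/\|\mathbf p_i\|$. Take $\epsilon=c\|\mathbf p_i\|$ with $c$ small. A union bound yields a $\mathbf u\in\mathcal B$ with
$$|\tilde\varphi(x_i+\mathbf p_i^\top\mathbf u)|\ge c\|\mathbf p_i\|\qquad\text{for all }i\in A,\tag{A.9}$$
the inequality being trivial when $\mathbf p_i=0$.

Let $\theta_i=\angle(\hat{\boldsymbol\beta}_i,\boldsymbol\beta_j)$. For $i\in A$ we have $\|\mathbf a_i\|\ge1/(2T)$, so $\|\mathbf p_i\|\ge\sin\theta_i/(2T)$. Thus (A.8) and (A.9) give $\prod_{i\in A}\sin\theta_i\le C\Delta$, where an empty product is 1. Since $\sum_i\cos^2\theta_i\le1$, at most one $\sin\theta_i$ is below $2^{-1/2}$. It follows that $\min_i\sin\theta_i\le C\Delta$. The constant does not depend on $j$, so (i) is proved.

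*Step 5: the strengths.* Now $\tilde\varphi=\varphi$ and $\lambda_j\ge(1+\eta)(2z_1/\pi)^2$. The error in (ii) is at most $1+\Lambda$, so we may assume that $\Delta$ is below a small constant. By (2.4), we can take $z=z_1$ in Step 2.

Step 4 gives an index $i\in A$ with $\sin\theta_i\le C\Delta$. At the point $\mathbf u$ of (A.9), all other factors in (A.8) are bounded below. As $|\mathbf p_i^\top\mathbf u|\le C\Delta$, we obtain $|\varphi(x_i)|\le C\Delta$. The zero $z_1$ is simple and is the first one, so $|\varphi(x)|\ge c(z_1-|x|)$ on $[-z_1,z_1]$. Hence
$$z_1-C\Delta\le|x_i|\le z_1(\hat\lambda_i/\lambda_j)^{1/2},$$
which gives $\hat\lambda_i\ge\lambda_j-C\Delta$.

In particular, $\hat\lambda_i$ satisfies the strength condition with $\eta/2$. We may therefore exchange the true and fitted models. This yields a true index $j'$ with $\sin\angle(\hat{\boldsymbol\beta}_i,\boldsymbol\beta_{j'})\le C\Delta$ and $\lambda_{j'}\ge\hat\lambda_i-C\Delta$. Orthogonality forces $j'=j$, and (ii) follows. ∎

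### A.3. Proof of Theorem 3

Put $N=n/\log d$, $\tau=N^{1/m}$, $\rho=\rho_m(N)$ and $\boldsymbol\Sigma=\operatorname{var}(\mathbf X)$. We may assume $\rho\le1$. Let $\mathcal U$ be the set of $2q$-sparse unit vectors, and let
$$Q=\sup_{\mathbf v\in\mathcal U}|\mathbf v^\top(\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf v|.$$
Write $\theta=\angle(\tilde{\boldsymbol\beta},\boldsymbol\beta_1)$ and $\mathbf H=\boldsymbol\beta_1\boldsymbol\beta_1^\top-\tilde{\boldsymbol\beta}\tilde{\boldsymbol\beta}^\top$. The nonzero eigenvalues of $\mathbf H$ are $\pm\sin\theta$, with eigenvectors in $\mathcal U$. By the definition of $\tilde{\boldsymbol\beta}$,
$$(\lambda_1-\lambda_2)\sin^2\theta\le\operatorname{tr}(\boldsymbol\Sigma\mathbf H)\le\operatorname{tr}\{(\boldsymbol\Sigma-\tilde{\boldsymbol\Sigma})\mathbf H\}\le2Q\sin\theta.$$
It suffices to prove $EQ\le C\rho$.

Since $\sum_j\lambda_j\beta_{j\ell}^2\le\Lambda$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $E|X_\ell|^m\le C$. Hence $E|X_kX_\ell-Y_kY_\ell|\le C\tau^{2-m}$. The bias contributes at most $CqN^{-(1-2/m)}$ to $Q$. This equals $C\rho$ for $m\le4$, and $C\rho^{2-4/m}\le C\rho$ for $m>4$.

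If $m\le4$, then $|Y_kY_\ell|\le\tau^2$ and $\operatorname{var}(Y_kY_\ell)\le C\tau^{4-m}$. By Bernstein's inequality, the largest absolute entry of $\tilde{\boldsymbol\Sigma}-E\tilde{\boldsymbol\Sigma}$ has expectation at most $CN^{-(1-2/m)}$. Multiplying by $2q$ completes this case.

Let $m>4$. Write $f_{\mathbf v}=\mathbf v^\top\mathbf Y$, and let $\|\cdot\|_{p,n}$ be the empirical $L_p$ norm. Define
$$H=(2q)^{1/2}\max_\ell\|Y_\ell\|_{m,n},\quad D=\sup_{\mathcal U}\|f_{\mathbf v}\|_{2,n},\quad Q'=\sup_{\mathcal U}\big|\|f_{\mathbf v}\|_{2,n}^2-Ef_{\mathbf v}^2\big|.$$
As $|Y_\ell|^m\le N$, Bernstein's inequality gives $E\max_\ell\|Y_\ell\|_{m,n}^m\le C$, so $EH^2\le Cq$. The bias bound gives $D^2\le C+Q'$.

Let $\mathbb G(h)=n^{-1/2}\sum_iG_ih(\mathbf Y^i)$ with independent standard normal $G_i$, and put $\alpha=2/(m-2)\in(0,1)$. We claim that, conditionally on the data,
$$E_G\sup_{\mathcal U}|\mathbb G(f_{\mathbf v}^2)|\le C(\log d)^{1/2}H^{1+\alpha}D^{1-\alpha}.\tag{A.10}$$

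Each $f_{\mathbf v}$ is a convex combination of the functions $0$ and $\pm(2q)^{1/2}Y_\ell$. Average $2^k$ independent draws from this combination. By the Marcinkiewicz–Zygmund and Minkowski inequalities, some such average is within $CH2^{-k/2}$ of $f_{\mathbf v}$ in $\|\cdot\|_{m,n}$. There are thus maps $\pi_k:\mathcal U\to\mathcal U$, each with at most $(2d+1)^{2^k}$ values, such that
$$e_k=f_{\mathbf v}-f_{\pi_k\mathbf v}\quad\text{satisfies}\quad\|e_k\|_{m,n}\le CH2^{-k/2}.$$
Setting $\pi_{-1}\mathbf v=0$, we have, at the data points,
$$f_{\mathbf v}^2=\sum_{k\ge0}h_kw_k,\qquad h_k=e_{k-1}-e_k,\quad w_k=e_{k-1}+e_k.$$

As $\mathbf v$ varies, $h_k$ ranges over at most $\exp(C2^k\log d)$ functions. For $p=2m/(m-2)$, interpolation between $L_2$ and $L_m$ gives
$$\|h_k\|_{p,n}\le b_k:=CD^{1-\alpha}(H2^{-k/2})^\alpha.$$
The function $w_k$ lies in
$$\mathcal W_k=\{\mathbf u^\top\mathbf Y:\|\mathbf u\|_1\le4(2q)^{1/2},\ \|\mathbf u^\top\mathbf Y\|_{m,n}\le CH2^{-k/2}\}.$$

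Fix a value $h$ of $h_k$, and consider $\sup_{w\in\mathcal W_k}|\mathbb G(hw)|$. It is at most $4(2q)^{1/2}\max_\ell|\mathbb G(hY_\ell)|$. Since $1/p+1/m=1/2$, Hölder's inequality bounds its mean by $CHb_k(\log d)^{1/2}$. The same inequality bounds its Lipschitz constant in $(G_1,\ldots,G_n)$ by $CHb_k2^{-k/2}$. By Gaussian concentration, its maximum over all values $h$ still has mean at most $CHb_k(\log d)^{1/2}$. The $b_k$ decrease geometrically, so summing over $k$ proves (A.10).

Finally, $q^{(1+\alpha)/2}N^{-1/2}=\rho$. Gaussian symmetrization, (A.10) and Hölder's inequality give
$$EQ'\le CN^{-1/2}(EH^2)^{(1+\alpha)/2}(ED^2)^{(1-\alpha)/2}\le C\rho(1+EQ')^{1/2}.$$
As $Q'$ is bounded and $\rho\le1$, this implies $EQ'\le C\rho$. Adding the bias gives $EQ\le C\rho$. ∎
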